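# Collinearity-driven Importance Weighting: The Optimal Cost of Selecting Stable Variables Is Quasi-polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) explain independence-driven importance weighting as feature selection. After the features are reweighted to be independent, weighted least squares gives zero coefficients to all variables outside the minimal stable variable set. Their sample size is proportional to the largest weight, which can be exponential in the dimension $d$. We determine how far this cost can be reduced by weights that do not depend on the outcome.

For weakly dependent features, we construct explicit random weights of size $\exp(O(\varepsilon^{-2}\log^2 d))$ under which all unstable coefficients are at most $\varepsilon$. This holds with high probability for each outcome whose nonlinear part has at most unit $L^2$ norm, and a sample size of the same form suffices. The weights work by making the features nearly collinear.

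On a bounded distribution made of independent triples, we prove that $\exp(\Omega(\varepsilon^{-2}\log^2 d))$ is necessary for every choice of weighting function. Collinearity is also necessary there: successful weights with a well-conditioned covariance matrix have size $e^{\Omega(d)}$.

## 1 Introduction

A predictor that should survive an unknown covariate shift ought to use only the variables on which $\mathbb E[Y|X]$ depends. Xu et al. (2022) call them the *minimal stable variable set*. Stable learning algorithms look for this set in two steps. They compute sample weights from the features alone, and then select the variables with large coefficients in weighted least squares (WLS).

The weights are usually designed to make the features independent. Xu et al. prove that such weights remove all unstable variables at the population level, even for nonlinear outcomes. Their finite-sample guarantee (their Theorem 5.3) needs a sample size at least proportional to $\delta_w/\Lambda_w$. Here $\delta_w$ bounds the weights and $\Lambda_w$ is the smallest eigenvalue of the weighted covariance matrix. Already for features that come in independent triples, independence can force $\delta_w\ge e^{cd}$.

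We ask how much of this cost is due to independence and how much is inherent in the two-step scheme. Selection only needs each unstable coefficient to be small, whereas the existing guarantee controls their Euclidean norm. This difference is worth an exponential factor, and exploiting it requires making $\Lambda_w$ small on purpose.

### 1.1 Overview of Results

**Problem 1.1** (Screening by reweighting). Given the feature distribution, choose a possibly random weighting function without knowing the outcome. For each outcome, with high probability, every WLS coefficient outside the minimal stable variable set should have absolute value at most $\varepsilon$. How small can the weights be?

We scale outcomes so that the nonlinear part of $\mathbb E[Y|X]$ has $L^2$ norm at most one, and we consider $d^{-1/20}\le\varepsilon\le 1/50$.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.2). *For weakly dependent features, Problem 1.1 can be solved with weights and sample size $\exp(O(\varepsilon^{-2}\log^2d))$. Each WLS coefficient is within $\varepsilon$ of the partially linear regression coefficient of its variable.*

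No smoothness or sparsity of the outcome is assumed, and the features may be discrete.

**Theorem 1.2** (Informal version of Theorems 5.1–5.3). *There is a feature distribution covered by Theorem 1.1 with the following properties.*

- *Every solution of Problem 1.1 has $\log\delta_w\gtrsim\varepsilon^{-2}\log^2d$ and $\log\delta_w\gtrsim d\sqrt{\Lambda_w}$.*
- *A guarantee in Euclidean norm requires $\log\delta_w\gtrsim d$.*
- *At a polynomial noise level, $\exp(\Omega(\varepsilon^{-2}\log^2d))$ samples are necessary even if the nonnegative weights depend arbitrarily on the whole feature sample.*

Thus the exponential cost in Xu et al. cannot be avoided in their norm. For feature selection it can be reduced to a quasi-polynomial cost, whose exponent we determine up to a constant factor in both $d$ and $\varepsilon$.

### 1.2 Related Works

**Stable learning.** Shen et al. (2020) and Kuang et al. (2020) reweight samples to reduce dependence between features. Shen et al. bound the Euclidean bias by a multiple of $\Lambda_w^{-1/2}$, which motivates reducing collinearity, and their variance bound is proportional to $\mathbb E w^2$. Later work addresses the resulting variance inflation by combining reweighting with supervised sparse selection (Yu et al., 2023) or by averaging learned weights (Yu et al., 2025). We know of no earlier subexponential guarantee for Problem 1.1, and of no earlier lower bound for it.

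**Reweighting toward a prescribed design.** Least squares recovers the direction of a single-index model under elliptical designs (Li & Duan, 1989), and Cook & Nachtsheim (1994) reweight toward such designs. The exponential cost of reaching a prescribed distant distribution is well understood (Chatterjee & Diaconis, 2018). Our lower bounds prescribe no target distribution.

**Random projections.** Our weights make WLS apply a Johnson–Lindenstrauss (1984) sketch to its own bias correction. We analyze them with the second-moment method that Hall & Li (1993) and Leeb (2013) use for conditional moments given a random projection. Here the projected vector is a nonlinear perturbation of the features, and the perturbation carries the signal. The lower bound uses the trace–rank inequality familiar from Alon (2009), together with Sudakov's inequality. The passage from sample weights to weighting functions is a separation argument in the style of the dense model theorem (Gowers, 2010).

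## 2 Preliminaries

**Notations.** Let $X\in\mathbb R^d$ have training distribution $P$, and let $\mathbb EY^2<\infty$. The set $\mathrm{MinStable}(Y)$ is the smallest set $S$ of features with $\mathbb E[Y|S]=\mathbb E[Y|X]$. It is unique when the density is strictly positive on a product set (Xu et al., 2022), which we assume whenever we refer to it. The other features are called unstable.

A *weighting function* is a function $w\ge0$ with $\mathbb Ew(X)=1$. We write
$$\Sigma_w=\mathbb E[wXX^\top],\qquad \beta_w=\Sigma_w^{-1}\mathbb E[wXY],\qquad \Lambda_w=\lambda_{\min}(\Sigma_w),\qquad \delta_w=\sup w .$$
The WLS solution from $n$ i.i.d. samples is $\hat\beta_w$. We use $\|\cdot\|$ for the Euclidean norm of vectors and the $L^2(P)$ norm of functions. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constant $K$ below. Throughout, $d$ is sufficiently large in terms of $K$.

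**Target coefficients.** Define
$$\psi_j(X)=\frac{X_j-\mathbb E[X_j|X_{-j}]}{\mathbb E\,\mathrm{Var}(X_j|X_{-j})},\qquad \beta^*=\mathbb E[\psi(X)Y],\qquad \eta(X)=\psi(X)-X .$$
Then $\mathbb E[\psi X^\top]=I$. Since $\psi_j$ is orthogonal to every function of $X_{-j}$, we have $\beta^*_j=0$ for every unstable $X_j$. The number $\beta_j^*$ is the coefficient of $X_j$ in partially linear regression (Robinson, 1988). For centered independent features, it is the ordinary least squares coefficient.

**Basic assumption.** Let $(X',\eta')$ be an independent copy of $(X,\eta)$.

**Assumption 2.1** (Weak dependence).

1. $\mathbb EX=0$, $\mathbb EXX^\top=I$ and $\mathbb E\eta\eta^\top\preceq KI$.
2. $\mathbb E\exp(|U|/(K\sqrt d))\le2$ whenever $U$ is one of
$$\|X\|^2-d,\quad \|\eta\|^2-\mathbb E\|\eta\|^2,\quad \langle X,\eta\rangle,\quad \langle X,X'\rangle,\quad \langle X,\eta'\rangle,\quad \langle\eta,\eta'\rangle .$$
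3. $\mathbb E\langle X,X'\rangle^4\le3d^2+Kd^{3/2}$.

*Remark 2.1.* For centered $X$ with identity covariance, the assumption holds if the pairs $(X_j,\eta_j)$ are uniformly bounded and have a dependency graph of bounded degree. In that case $\mathbb E\eta\eta^\top$ has bounded entries and sparse rows. Each $U$ splits into boundedly many sums of independent centered terms, to which Hoeffding's inequality applies. Finally, $\langle X,X'\rangle$ has variance $d$ and fourth cumulant $O(d)$.

We decompose the outcome using
$$\beta_0=\mathbb E[XY],\qquad f(X)=\mathbb E[Y|X]-\langle\beta_0,X\rangle,\qquad \sigma_Y^2=\mathbb E(Y-\langle\beta_0,X\rangle)^2 .$$
Then
$$\mathbb E[Xf]=0,\qquad \mathbb E[\eta X^\top]=0,\qquad \beta^*=\beta_0+\mu,\quad\text{where }\mu=\mathbb E[\eta f]\text{ and }\|\mu\|\le\sqrt K\|f\| .\tag{1}$$

## 3 Collinearity-driven Importance Weighting

> **Algorithm 1.** Input: $n$ samples, the function $\eta$, an integer $k$ and a threshold $\varepsilon$.
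>
> 1. Draw $G\in\mathbb R^{d\times k}$ with independent $N(0,1)$ entries.
> 2. Set $L=1+\mathbb E\|\eta\|^2/d$ and $\kappa=k/(Ld)$. Let $u(x)$ be the unit vector in the direction of $x-\kappa\eta(x)$, or a fixed unit vector if this is zero.
> 3. Define
> $$\omega(x)=\kappa^{-k}\exp\Big(-\frac{\kappa^{-2}-1}{2}\,\|G^\top u(x)\|^2\Big),\qquad w=\omega/\mathbb E\omega .$$
> 4. Compute $\hat\beta_w$ and select the features whose coefficients exceed $\varepsilon$ in absolute value.

The normalization of $\omega$ does not affect WLS.

The weights concentrate on points where $G^\top x\approx\kappa G^\top\eta(x)$. The features then have almost no variance along the $k$ columns of $G$, and the variance that remains reproduces the nonlinear functions $G^\top\eta(x)$. A linear model can therefore regress on these functions. As we will prove, doing so adds approximately $GG^\top\mu/k$ to its coefficients. This vector is far from the desired correction $\mu$ in Euclidean norm, but close to it in every coordinate once $k\gg\log d$.

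## 4 Theoretical Analysis of Collinearity-driven Weighting

All proofs are in Appendix A.

### 4.1 Population Level Properties

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $\log d\le k\le d^{1/8}$. For every $Y$ with $\mathbb EY^2<\infty$, with probability at least $1-Cd^{-1/16}$ over $G$,*
$$\delta_w\le d^k,\qquad \Lambda_w\ge c\,(k/d)^2,\qquad \|\beta_w-\beta^*\|_\infty\le C\|f\|\sqrt{\frac{\log d}{k}} .$$

*Remark 4.1.* Apart from Assumption 2.1, the proof uses only the property $\mathbb E[\psi X^\top]=I$ of $\psi$. It also bounds the error along any $d$ fixed unit vectors. Features with a general covariance $\Sigma$ are therefore covered by imposing the assumption on $(\Sigma^{-1/2}X,\Sigma^{1/2}\psi)$ and building the weights from this pair. The bound on coordinate $j$ is then multiplied by $\sqrt{(\Sigma^{-1})_{jj}}$.

### 4.2 Non-asymptotic Properties

**Theorem 4.2.** *In the setting of Theorem 4.1, let $n\ge d^{3k}$. With probability at least $1-Cd^{-1/16}$ over $G$ and the sample,*
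$$\|\hat\beta_w-\beta^*\|_\infty\le C\|f\|\sqrt{\frac{\log d}{k}}+d^{-k/4}\sigma_Y .$$

*Remark 4.2.* Suppose $\|f\|\le1$, $\sigma_Y\le d^{100}$ and $d^{-1/20}\le\varepsilon\le1$. Take $k=\lceil C'\varepsilon^{-2}\log d\rceil$ with $C'$ large. With $\exp(O(\varepsilon^{-2}\log^2d))$ samples, Algorithm 1 then selects no unstable variable and selects every variable with $|\beta_j^*|>2\varepsilon$. It returns exactly $\mathrm{MinStable}(Y)$ if all stable variables have this margin.

## 5 Lower Bounds for Arbitrary Weights

### 5.1 Data-generating Process

Let $d=3m$. The vector $X$ consists of $m$ independent triples $(S_j,T_j,V_j)$, each with density proportional to
$$1+\tfrac12\,\mathrm{sign}(stv)\qquad\text{on }[-\sqrt3,\sqrt3]^3 .$$
The features are bounded, pairwise independent and of unit variance, and their density is strictly positive on the cube. By Remark 2.1, Assumption 2.1 holds with an absolute constant $K$.

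Put $Z_j=S_jT_j$ and consider the outcomes
$$Y_\theta=\langle\theta,Z\rangle+\sigma g,\qquad \theta\in\mathbb R^m,\quad\|\theta\|\le1,$$
where $g\sim N(0,1)$ is independent of $X$. They satisfy $\|f\|\le1$, and all the $V_j$ are unstable. Nevertheless, ordinary least squares gives $V_j$ the coefficient $b\theta_j$, where
$$b=\mathbb E[V_jZ_j]=3\sqrt3/16>0.32 .$$
Let $\beta_w^\theta(V)\in\mathbb R^m$ be the WLS coefficients of $V$ for the outcome $Y_\theta$. Adding a linear function of $(S,T)$ to the outcome does not change them.

### 5.2 Population Level Properties

We measure the size of a weighting function by
$$H_w=1+\mathbb E[w\log w]\ \le\ 1+\log\mathbb Ew^2\ \le\ 1+\log\delta_w .$$
A lower bound on $H_w$ thus applies to the quantities used by both Shen et al. (2020) and Xu et al. (2022).

**Theorem 5.1.** *Let $d^{-1/20}\le\varepsilon\le1/50$. Let $w$ be a random weighting function such that $\Pr(\|\beta^\theta_w(V)\|_\infty\le\varepsilon)\ge0.99$ for every $\|\theta\|\le1$. Then, with probability at least $0.9$,*
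$$H_w\ge c\,\varepsilon^{-2}\log^2d .$$

The next theorem shows that a subexponential cost requires both collinearity and the coordinatewise error criterion.

**Theorem 5.2.** *Let $w$ be a weighting function with $\|\beta_w^{e_j}(V)\|_\infty\le1/50$ for at least half of the standard basis vectors $e_j$. Then*
$$H_w\ge c\,d\sqrt{\Lambda_w}.$$
*If the hypothesis holds in Euclidean norm, then $H_w\ge cd$.*

*Remark 5.1.* The independence weights of Xu et al. satisfy $\beta_w^\theta(V)=0$ by their Theorem 5.1, so all of them have $\delta_w\ge e^{cd}$ here. Theorem 4.1 shows that the first inequality is tight up to a factor $O(\log d)$ throughout the range $C\log d\le k\le d^{1/8}$.

### 5.3 Non-asymptotic Properties

Methods such as that of Kuang et al. (2020) optimize one weight per sample, and these weights need not come from a fixed function. A *reweighting rule* is any measurable map from the $n$ feature vectors and an independent random seed to $n$ nonnegative weights. It may depend on $P$.

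**Theorem 5.3.** *Let $d^{-1/20}\le\varepsilon\le1/50$ and $\sigma=d^3$. Suppose a reweighting rule has the following property for every $\|\theta\|\le1$. With probability at least $0.99$, the weighted Gram matrix is invertible and all WLS coefficients outside $\mathrm{MinStable}(Y_\theta)$ have absolute value at most $\varepsilon$. Then*
$$n\ge\exp(c\,\varepsilon^{-2}\log^2d).$$

By Remark 4.2, Algorithm 1 solves this same problem with $\exp(C\varepsilon^{-2}\log^2d)$ samples.

## 6 Discussions

In the worst case over the distributions of Assumption 2.1, for $K$ a large enough constant, the optimal weight size in Problem 1.1 is $\exp(\Theta(\varepsilon^{-2}\log^2d))$. Independence can be exponentially more expensive than this, and no choice of weighting function makes the cost polynomial.

**Applicable scenarios and limitations.** These results concern the scheme of one outcome-free weighting followed by WLS. They are not information-theoretic limits on variable selection: given $\psi$, one can estimate $\mathbb E[\psi Y]$ directly from polynomially many samples. Algorithm 1 marks the limit of the scheme and is not proposed for practical use.

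Like ideal independence weights, our weights depend on the feature distribution, and we do not analyze the estimation of $\psi$. The coefficients are meant for selection followed by refitting, because their Euclidean error can be large. A stable variable with $\beta_j^*=0$ is missed.

The population lower bounds do not involve the noise. Theorem 5.3 uses large noise to exclude rules that nearly interpolate a few samples. We do not know whether such rules can do better when $\sigma=O(1)$.

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

We have $\beta_w-\beta_0=\Sigma_w^{-1}\mathbb E[wXf]$, which is linear in $f$. By scaling, it suffices to prove the error bound $C\sqrt{\log d/k}$ when $\|f\|\le1$. Note that $1\le L\le1+K$ and $1/d\le\kappa\le d^{-1/2}$.

In this subsection $\mathbb E$ integrates over the features with $G$ fixed, and $\mathbb E_G$ integrates over $G$. Put
$$z=X/(\kappa\sqrt d),\qquad \phi=G^\top z .$$

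**Lemma A.1.** *The following estimates hold.*
$$\begin{aligned}
&\text{(i)}&&\mathbb E_G(\mathbb E\omega-1)^2\lesssim k/d,\\
&\text{(ii)}&&\mathbb E_G\|\mathbb E[\omega Xf]\|^2\lesssim kd^{-1/2},\\
&\text{(iii)}&&\mathbb E_G\|\mathbb E[\omega\phi f]-G^\top\mu/\sqrt d\|^2\lesssim k^2d^{-3/2},\\
&\text{(iv)}&&\mathbb E_G\|\mathbb E[\omega X\phi^\top]\|_F^2\lesssim k^2/d,\\
&\text{(v)}&&\mathbb E_G\|\mathbb E[\omega(\phi\phi^\top-LI)]\|_F^2\lesssim k^2/d,\\
&\text{(vi)}&&\mathbb E_G\|\mathbb E[\omega(XX^\top-I+GG^\top/d)]\|_F^2\lesssim kd^{-1/2}.
\end{aligned}$$

*Proof.* We write each squared norm as an expectation over two independent copies $X,X'$ and integrate over $G$ first. Primes denote evaluation at $X'$.

**Step 1: Gaussian integration.** Let $\alpha=1-\kappa^2$, $\rho=\langle u,u'\rangle$ and $D=1-\alpha^2\rho^2$. Multiplying the density of $G$ by $\omega$ adds $(\kappa^{-2}-1)uu^\top$ to the precision matrix of each column. Hence $\mathbb E_G\omega=1$, and under this tilt the columns are independent $N(0,I-\alpha uu^\top)$.

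In the same way, computing a $2\times2$ determinant gives
$$M:=\mathbb E_G[\omega\omega']=D^{-k/2}\le\kappa^{-k}\le d^k .$$
Under the tilt $\omega\omega'/M$, the columns are independent $N(0,\Gamma)$, where by Woodbury's formula
$$\Gamma=I-\frac\alpha D\Big(uu^\top+u'u'^\top-\alpha\rho\,(uu'^\top+u'u^\top)\Big),\qquad \Gamma u=\frac{\kappa^2}{D}(u-\alpha\rho u').\tag{2}$$
We have $0\preceq\Gamma\preceq I$, and $I-\Gamma$ has rank at most two.

Since $X-\kappa\eta$ is parallel to $u$, we can write $z=\zeta+(\ell/\kappa)u$, where
$$\zeta=(I-uu^\top)\eta/\sqrt d,\qquad \ell=\langle X,u\rangle/\sqrt d .$$
Define also
$$v=(I-\alpha uu^\top)z=\zeta+\kappa\ell u,\qquad e=v-\eta/\sqrt d=\big(\kappa\ell-\langle u,\eta\rangle/\sqrt d\big)u .$$
From (2) and $\zeta\perp u$ we obtain the exact formulas
$$\begin{aligned}
s&:=z^\top\Gamma z=\|\zeta\|^2+\frac{\ell^2(1-\alpha\rho^2)-\alpha\langle\zeta,u'\rangle^2-2\alpha\kappa\ell\rho\langle\zeta,u'\rangle}{D},\\
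t&:=z^\top\Gamma z'=\langle\zeta,\zeta'\rangle+\frac{\alpha^2\rho\langle\zeta,u'\rangle\langle\zeta',u\rangle+\kappa\ell\langle\zeta',u\rangle+\kappa\ell'\langle\zeta,u'\rangle+\kappa^2\ell\ell'\rho}{D}.
\end{aligned}$$
Let $s'=z'^\top\Gamma z'$.

**Step 2: Expansions.** Let $R=d^{-1/2}+\max|U|/d$. The maximum is over the six variables in Assumption 2.1(2) and those obtained by exchanging the two copies. For each fixed $p$ we have $\mathbb ER^p\lesssim d^{-p/2}$, and by Cauchy–Schwarz also $\mathbb E[|ff'|R^p]\lesssim d^{-p/2}$.

The event $R>d^{-1/4}$ has probability at most $Ce^{-cd^{1/4}}$. Every integrand below is bounded by $d^k(1+|ff'|)$ times a fixed polynomial in $d,\|X\|,\|X'\|,\|\eta\|,\|\eta'\|$. Since $k\le d^{1/8}$, Hölder's inequality shows that this event contributes $O(d^{-10})$ to each expectation. We may therefore use expansions valid on $R\le d^{-1/4}$.

On that event $kR\le1$, $\kappa\le R$, and $\|X-\kappa\eta\|^2=d(1+O(R))$. It follows that
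$$\ell=1+O(R),\qquad \|\zeta\|^2=L-1+O(R),\qquad \rho=\langle X,X'\rangle/d+O(R^2).$$
Each of $\rho$, $\langle u,\eta\rangle/\sqrt d$, $\langle\zeta,u'\rangle$, $\langle\zeta',u\rangle$, $\langle\zeta,\zeta'\rangle$ and $\langle v,v'\rangle$ is $O(R)$. Comparing the formula for $t$ with the expansion of $\langle\zeta+\kappa\ell u,\zeta'+\kappa\ell'u'\rangle$ gives $t=\langle v,v'\rangle+O(R^3)$. Altogether,
$$\begin{gathered}
M=1+\frac{k\langle X,X'\rangle^2}{2d^2}+O(kR^3)=1+O(kR^2),\\
s,s'=L+O(R),\qquad Mt=\langle v,v'\rangle+O(kR^3),\qquad \langle e,e'\rangle=O(R^3).
\end{gathered}\tag{3}$$
The last estimate holds because $e$ and $e'$ are $O(R)$ multiples of $u$ and $u'$. It implies
$$\|\mathbb E[ef]\|^2=\mathbb E[ff'\langle e,e'\rangle]\lesssim d^{-3/2},\qquad \|\mathbb E[Xe^\top]\|_F^2=\mathbb E[\langle X,X'\rangle\langle e,e'\rangle]\lesssim d^{-1}.\tag{4}$$

**Step 3: The six estimates.**

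(i) The left side equals $\mathbb E[M-1]\lesssim k/d$.

(ii) Since $\mathbb E[Xf]=0$, the left side equals
$$\mathbb E[ff'\langle X,X'\rangle(M-1)]\lesssim kd\cdot d^{-3/2}.$$

(iii) Let $\bar v=\mathbb E[vf]$. By Step 1, $\mathbb E_G[\omega\langle\phi,G^\top\bar v\rangle]=k\langle v,\bar v\rangle$ and $\mathbb E_G[\omega\omega'\langle\phi,\phi'\rangle]=kMt$. Expanding the square,
$$\mathbb E_G\|\mathbb E[\omega\phi f]-G^\top\bar v\|^2=k\,\mathbb E[ff'(Mt-\langle v,v'\rangle)]\lesssim k^2d^{-3/2}.$$
Moreover $\bar v-\mu/\sqrt d=\mathbb E[ef]$, and $\mathbb E_G\|G^\top\mathbb E[ef]\|^2\lesssim kd^{-3/2}$ by (4).

(iv) The left side equals
$$k\,\mathbb E[\langle X,X'\rangle Mt]=k\|\mathbb E[Xv^\top]\|_F^2+O(k^2/d).$$
By (1), $\mathbb E[Xv^\top]=\mathbb E[Xe^\top]$, so (4) applies.

(v) Under the double tilt, the pairs $(\phi_i,\phi_i')$ are independent centered Gaussian vectors with variances $s,s'$ and covariance $t$. So the left side equals
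$$\mathbb E\big[M\big(k(s-L)(s'-L)+k(k+1)t^2\big)\big]\lesssim k^2/d .$$

(vi) Put
$$J=\langle XX^\top-I,\,X'X'^\top-I\rangle=\langle X,X'\rangle^2-d+O(dR).$$
Then $\mathbb EJ=0$ and $|J|\lesssim d^2R^2$. Under the double tilt, the mean of $\langle XX^\top-I,GG^\top/d\rangle$ is
$$k\kappa^2s-k\operatorname{tr}\Gamma/d=-k+O(k/d),$$
and the same holds for $X'$. The mean of $\|GG^\top/d\|_F^2$ is
$$\big(k(\operatorname{tr}\Gamma)^2+k(k+1)\operatorname{tr}\Gamma^2\big)/d^2=k+O(k^2/d).$$
The left side of (vi) is therefore
$$\mathbb E[M(J-k)]+O(k^2/d)=\mathbb E[(M-1)J]-k+O(k^2/d).$$
By (3), the identity $\mathbb E\langle X,X'\rangle^2=d$, and Assumption 2.1(3),
$$\mathbb E[(M-1)J]=\frac{k}{2d^2}\big(\mathbb E\langle X,X'\rangle^4-d^2\big)+O(kd^{-1/2})\le k+O(kd^{-1/2}).$$
Here the error term comes from $kd^2\,\mathbb ER^5+kd\,\mathbb ER^3$. Since $k^2/d\le kd^{-1/2}$, the claim follows. $\square$

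*Proof of Theorem 4.1.* Let $\lambda=d^{1/32}$. By Markov's inequality, with probability $1-O(d^{-1/16})$ each of the six squared quantities in Lemma A.1 is at most $\lambda^2$ times the bound on its mean.

Fix unit vectors $a_1,\dots,a_d$. Standard Gaussian norm bounds and Bernstein's inequality, with $k\ge\log d$, show that with probability $1-O(1/d)$ we have $\|G\|_{op}\le2\sqrt d$ and, for all $j$,
$$\|G^\top a_j\|\lesssim\sqrt k,\qquad |\langle a_j,GG^\top\mu/k-\mu\rangle|\lesssim\sqrt{\log d/k}.\tag{5}$$
We work on these events. First, $\mathbb E\omega=1+o(1)$, so $\delta_w\le2(Ld/k)^k\le d^k$.

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $G$. Each $\beta\in\mathbb R^d$ has a unique representation
$$\beta=p+\frac{Gq}{\kappa\sqrt d},\qquad p=\Pi p,\quad q\in\mathbb R^k,$$
and then $\langle\beta,X\rangle=\langle p,X\rangle+\langle q,\phi\rangle$. Since $\Pi G=0$, estimates (i) and (iv)–(vi) give, in operator norm,
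$$\Pi\,\mathbb E[\omega XX^\top]\,\Pi=\Pi+o(1),\quad \mathbb E[\omega X\phi^\top]=O(\lambda kd^{-1/2}),\quad \mathbb E[\omega\phi\phi^\top]=LI+O(\lambda kd^{-1/2}).\tag{6}$$
So the $\omega$-weighted Gram matrix in the coordinates $(p,q)$ is at least $I/2$. Since $\|\beta\|^2\le4\kappa^{-2}(\|p\|^2+\|q\|^2)$, we get $\Lambda_w\gtrsim\kappa^2\gtrsim(k/d)^2$.

Now let $(p,q)$ represent $\beta_w-\beta_0$. The right side of its normal equations is $(\Pi\,\mathbb E[\omega Xf],\mathbb E[\omega\phi f])$. With probability $1-O(1/d)$ we also have $\|G^\top\mu\|\lesssim\sqrt k$. Estimates (ii) and (iii) then give
$$\|p\|+\|q\|\lesssim\lambda\sqrt k\,d^{-1/4}.$$
The second block of the normal equations is
$$\mathbb E[\omega\phi X^\top]p+\mathbb E[\omega\phi\phi^\top]q=\mathbb E[\omega\phi f].$$
By (6) and (iii), it yields
$$q=\frac{G^\top\mu}{L\sqrt d}+q_1,\qquad \|q_1\|\lesssim\lambda^2k^{3/2}d^{-3/4}.$$
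Because $\kappa Ld=k$,
$$\beta_w-\beta^*=\Big(\frac{GG^\top\mu}{k}-\mu\Big)+p+\frac{L\sqrt d}{k}\,Gq_1 .$$
Along $a_j$, the first term is bounded by (5). The other two terms are $O(\lambda^2kd^{-1/4})$, again by (5). Finally, $\lambda^2kd^{-1/4}=kd^{-3/16}\le k^{-1/2}$. Taking the $a_j$ to be the standard basis completes the proof. $\square$

### A.2 Proof of Theorem 4.2

Fix $G$ satisfying the conclusions of Theorem 4.1. Then $\Lambda_w\ge d^{-2}$ and $\|\beta_w-\beta_0\|\lesssim\sqrt d\,\sigma_Y$. Let $h=\mathbb E[wX(Y-\langle\beta_0,X\rangle)]$, and let $\hat h$ and $\hat\Sigma_w$ be the empirical versions of $h$ and $\Sigma_w$.

Since $w\le d^k$ and $n\ge d^{3k}$,
$$\mathbb E\|\hat\Sigma_w-\Sigma_w\|_F\le d^k\sqrt{\mathbb E\|X\|^4/n}\le d^{-k/3}.$$
The event $\|X\|^2>2d$ has probability at most $2e^{-\sqrt d/K}$. Splitting on this event gives
$$\mathbb E\|\hat h-h\|\le d^k\sigma_Y\Big(\sqrt{2d/n}+2\sqrt{\mathbb E[\|X\|^2\mathbf 1\{\|X\|^2>2d\}]}\Big)\le d^{-k/3}\sigma_Y .$$
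With probability at least $1-2/d$, neither error exceeds $d$ times its bound. Then $\|\hat\Sigma_w^{-1}\|_{op}\le2d^2$, and
$$\hat\beta_w-\beta_w=\hat\Sigma_w^{-1}\big(\hat h-h-(\hat\Sigma_w-\Sigma_w)(\beta_w-\beta_0)\big)$$
has norm at most $Cd^{7/2-k/3}\sigma_Y\le d^{-k/4}\sigma_Y$. $\square$

### A.3 Proof of Theorem 5.1

From now on $P$ is the distribution of Section 5.1. Put $N=Z-bV$ and $\xi=(X,N)$. Then $\xi$ is centered, $\mathbb E_P[XN^\top]=0$ and $\mathbb E_P[NN^\top]\preceq I$.

For a probability measure $Q\ll P$, define
$$\Delta_Q=\mathbb E_Q[XX^\top]^{-1}\,\mathbb E_Q[XN^\top]\in\mathbb R^{d\times m}.$$
The inverse exists because $Q$ has a density. A subscript $V$ selects the rows belonging to $V$. If $dQ=w\,dP$, then
$$\beta_w^\theta(V)=B\theta,\qquad B=bI+(\Delta_Q)_V .\tag{7}$$

The first lemma shows that each polynomially large singular value of $\Delta_Q$ costs order $\log d$ in relative entropy. The second shows that order $\varepsilon^{-2}\log d$ such singular values are needed.

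**Lemma A.2.** *Let $1+\mathrm{KL}(Q\|P)\le H$, and let $\Delta_Q=\sum_ls_lu_lv_l^\top$ be a singular value decomposition with $s_l>0$.*

*(a) $\sum_l\min(s_l^2,1)\le CH$.*

*(b) For every index set $\mathcal I$, $\ \sum_{l\in\mathcal I}s_l^2\,\mathbb E_Q\langle u_l,X\rangle^2\le C(|\mathcal I|+H)$.*

*(c) If $H\le d^{1/8}$, then $\Delta_Q=\Delta_1+\Delta_2$ with $\operatorname{rank}\Delta_1\le CH/\log d$ and $\|\Delta_2\|_F^2\le Cd^{3/8}$.*

*Proof.* Let $\|F\|_{op}\le2$. Integrating the tail bound of Lemma B.1 gives, for $|\tau|\le c$,
$$\mathbb E_P\exp\big(\tau(\xi^\top F\xi-\mathbb E_P\,\xi^\top F\xi)\big)\le C\exp(C\tau^2\|F\|_F^2).$$
By Lemma B.2, for $0<\tau\le c$,
$$|\mathbb E_Q\,\xi^\top F\xi-\mathbb E_P\,\xi^\top F\xi|\le CH/\tau+C\tau\|F\|_F^2 .\tag{8}$$

(a) Let $\Phi=\sum_l\min(s_l^2,1)$ and $W=\sum_l\min(s_l,1/s_l)u_lv_l^\top$. Consider the quadratic form
$$\xi^\top F\xi=X^\top W(\Delta_Q^\top X-N).$$
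Its $Q$-mean is zero by the normal equations, and its $P$-mean is $\operatorname{tr}(W\Delta_Q^\top)=\Phi$. Both $W$ and $W\Delta_Q^\top$ have operator norm at most one and squared Frobenius norm at most $\Phi$. So (8) gives $\Phi\le CH/\tau+2C\tau\Phi$. Take $\tau$ to be a small constant.

(b) The function $s_l\langle u_l,X\rangle=\langle\Delta_Qv_l,X\rangle$ is the $L^2(Q)$ projection of $\langle v_l,N\rangle$ onto the linear functions of $X$. The sum is therefore at most $\mathbb E_Q\sum_{l\in\mathcal I}\langle v_l,N\rangle^2$. Apply (8) with $F$ the corresponding projection of rank $|\mathcal I|$.

(c) Let $\mathcal I=\{l:s_l>d^{1/8}\}$ and $r=|\mathcal I|$. Let $\Delta_1$ be the part of the decomposition indexed by $\mathcal I$, and let $\Delta_2$ be the rest. By (a), $r\le CH$ and $\|\Delta_2\|_F^2\le Cd^{1/4}H\le Cd^{3/8}$.

Suppose $r\ge1$, and let $U$ have columns $u_l$ for $l\in\mathcal I$. By (b), $\mathbb E_Q\|U^\top X\|^2\le Cd^{-1/8}$. Hence the event $E=\{\|U^\top X\|\le d^{-1/20}\}$ has $Q(E)\ge1/2$.

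Under $P$, conditionally on the signs of its coordinates, $X$ is uniform on a cube of side $\sqrt3$. By Lemma B.3, $U^\top X$ has density at most $(2/3)^{r/2}\le1$. Thus $P(E)\le(2d^{-1/20})^r$, and Lemma B.2 gives $r\log d\le CH$. $\square$

**Lemma A.3.** *Let $m$ be large and $0<\varepsilon\le b/8$. Let $B=bI+D_1+D_2\in\mathbb R^{m\times m}$, where $r=\operatorname{rank}D_1\le\sqrt m$ and $\|D_2\|_F^2\le\sqrt m$. Suppose that $\|B\theta\|_\infty\le\varepsilon$ for at least half of the standard basis vectors, and for at least half of the unit sphere. Then $r\ge c\,\varepsilon^{-2}\log m$.*

*Proof.* Let $\mathcal J$ consist of those $j$ for which $\|Be_j\|_\infty\le\varepsilon$ and row $j$ of $D_2$ has norm at most $b/8$. Then $|\mathcal J|\ge m/4$. The matrix $F=-D_1=bI-B+D_2$ satisfies
$$|F_{jl}-b\,\mathbf 1\{j=l\}|\le b/4\qquad(j,l\in\mathcal J).$$
In particular $r\ge1$.

Put $\gamma=(b/6)\sqrt{m/r}$. Choose a maximal set $\mathcal C\subseteq\mathcal J$ whose rows of $F$ are pairwise at distance at least $\gamma$. We claim that $|\mathcal C|\ge m/8$.

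Otherwise $\mathcal J'=\mathcal J\setminus\mathcal C$ has at least $m/8$ elements. For each $j\in\mathcal J'$, choose $\pi(j)\in\mathcal C$ whose row is within $\gamma$ of row $j$. Define
$$F'_{jl}=F_{jl}-F_{\pi(j)l}\qquad(j,l\in\mathcal J').$$
This matrix has rank at most $r$, diagonal entries at least $b/2$, and rows of norm at most $\gamma$. Hence
$$(|\mathcal J'|\,b/2)^2\le(\operatorname{tr}F')^2\le r\|F'\|_F^2\le r|\mathcal J'|\gamma^2 .$$
This gives $|\mathcal J'|\le m/9$, a contradiction.

The rows of $B$ indexed by $\mathcal C$ are pairwise at distance at least $\gamma-2b\ge\gamma/2$. For $g\sim N(0,I_m)$, Lemma B.4 gives
$$\nu:=\mathbb E\|Bg\|_\infty\ge c\gamma\sqrt{\log m}.$$

We next show that $\|Bg\|_\infty\ge\nu/16$ with probability at least $3/4$. If all rows of $B$ have norm at most $\nu/4$, this follows from the variance bound in Lemma B.4 and Chebyshev's inequality. Otherwise it follows from the longest row alone, because $\Pr(|N(0,1)|\ge1/4)>3/4$.

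Also $\|g\|\le2\sqrt m$ with probability $1-o(1)$. So $\|B\theta\|_\infty\ge c\sqrt{\log m/r}$ on more than half of the unit sphere. Comparing with the hypothesis proves the lemma. $\square$

*Proof of Theorem 5.1.* By Fubini's theorem and Markov's inequality, with probability at least $0.96$ the matrix $B$ in (7) satisfies $\|B\theta\|_\infty\le\varepsilon$ on half of the basis vectors and on half of the sphere. Fix such a $w$.

If $H_w>d^{1/8}$, we are done, because $\varepsilon^{-2}\le d^{1/10}$. Otherwise Lemma A.2(c) provides the decomposition required by Lemma A.3. It follows that $CH_w/\log d\ge c\,\varepsilon^{-2}\log m$. $\square$

### A.4 Proof of Theorem 5.2

Let $dQ=w\,dP$ and $H=H_w$, which we may assume finite. Let $\mathcal J$ be the set of indices in the hypothesis, and let $D$ be the $\mathcal J\times\mathcal J$ submatrix of $(\Delta_Q)_V=B-bI$. The diagonal entries of $D$ are at most $-b/2$. The sum of the singular values of $\Delta_Q$ therefore satisfies
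$$\sum_ls_l\ge|\operatorname{tr}D|\ge bm/4 .$$

Since $\Lambda_w\le3$, for the first claim we may assume $H\le c_1m$ for a small constant $c_1$. By Lemma A.2(a), the singular values not exceeding one then sum to at most $\sqrt{CmH}\le bm/8$. The set $\mathcal I=\{l:s_l>1\}$ has at most $CH$ elements, so Cauchy–Schwarz gives $\sum_{l\in\mathcal I}s_l^2\ge cm^2/H$. Lemma A.2(b) now yields $\Lambda_wm^2/H\le CH$, which is the first claim.

Under the Euclidean hypothesis, $\|D+bI\|_F^2\le|\mathcal J|/2500$. So at most $|\mathcal J|/2$ singular values of $D+bI$ exceed $b/2$. Thus $\|Dx\|\ge(b/2)\|x\|$ on a subspace of dimension at least $m/4$. It follows that $\Delta_Q$ has at least $m/4$ singular values of size at least $b/2$, and Lemma A.2(a) gives $H\ge cm$. $\square$

### A.5 Proof of Theorem 5.3

We first show that arbitrary sample weights have the same second moments as a bounded weighting function, after a few samples are fractionally deleted. Let $x_i$, $N_i$ and $\xi_i$ be the sample values of $X$, $N$ and $\xi$. For a large constant $C$, put
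$$K_0=\lceil Cd^2\log n\rceil,\qquad \mathcal T=\Big\{t\in[0,1]^n:\sum_it_i\le K_0\Big\}.$$

**Lemma A.4.** *With probability at least $0.99$ over the sample, the following holds for all $w_1,\dots,w_n\ge0$ with more than $K_0$ nonzero entries. There exist $t\in\mathcal T$ and a probability measure $Q$ with $dQ/dP\le n$ such that*
$$\mathbb E_Q[\xi\xi^\top]=\frac{\sum_i(1-t_i)w_i\,\xi_i\xi_i^\top}{\sum_i(1-t_i)w_i}.\tag{9}$$

*Proof.* The sets $\{\xi^\top F\xi>a\}$ form a class of VC dimension $O(d^2)$. By Lemma B.5, with probability at least $0.99$, each such set of $P$-measure at most $1/n$ contains at most $K_0$ samples. Assume this event.

The possible left sides of (9) form a compact convex set, by weak-* compactness of the densities bounded by $n$. The possible right sides also form a compact convex set, because they are the image of $\mathcal T$ under a linear-fractional map with positive denominator.

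Suppose the two sets are disjoint. Then there are $F$ and $a$ such that $\langle F,\cdot\rangle\le a$ on the first set and $\langle F,\cdot\rangle>a$ on the second. The set $E=\{\xi^\top F\xi>a\}$ has $P(E)<1/n$, since otherwise $Q=P(\cdot\,|E)$ would violate the first inequality. Hence $t_i=\mathbf 1\{x_i\in E\}$ defines an element of $\mathcal T$. This element violates the second inequality. $\square$

*Proof of Theorem 5.3.* Invertibility requires $n\ge d$. We may assume $1+\log n\le d^{1/8}$, so that $K_0\le d^{9/4}$.

Let $\mathbf X,\mathbf Z,\mathbf N$ be the data matrices with $n$ rows, and let $w_i$ be the weights returned by the rule. When the weighted Gram matrix is invertible, define
$$A=\Big(\sum_iw_ix_ix_i^\top\Big)^{-1}(w_1x_1,\dots,w_nx_n).$$
Then $A\mathbf X=I$, and the WLS solution for $Y_\theta$ is $A\mathbf Z\theta+\sigma A\mathbf g$. The noise vector $\mathbf g\sim N(0,I_n)$ is independent of $A$. The $V$-rows of $A\mathbf Z$ form the matrix $B=bI+(A\mathbf N)_V$.

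For $\theta=0$ all features are unstable. If some row of $A$ has norm above $1/\sigma$, the conditional probability of success is at most $1/2$. Therefore, with probability at least $0.98$, $A$ exists and $\|A\|_F\le\sqrt d/\sigma$.

Use the same noise vector for all $\theta$. Subtracting the solutions for $\theta$ and for $0$ shows that, for each $\theta$, $\|B\theta\|_\infty\le2\varepsilon$ with probability at least $0.98$. Hence, with probability at least $0.92$, this inequality holds on half of the basis vectors and on half of the sphere. Fix a realization with these properties on which the conclusion of Lemma A.4 also holds.

For $t\in\mathcal T$, let $A_t=A\operatorname{diag}(t)$. The rows of $\mathbf X$ and $\mathbf N$ have norm $O(\sqrt d)$, so Cauchy–Schwarz gives
$$\|A_t\mathbf X\|_F+\|A_t\mathbf N\|_F\le C\sqrt{dK_0}\,\|A\|_F\le1/2 .$$
In particular $A_t\ne A$ for every $t\in\mathcal T$, so more than $K_0$ weights are nonzero.

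Take $t$ and $Q$ from Lemma A.4. By (9), the normal equations for $\Delta_Q$ are equivalent to $(A-A_t)(\mathbf N-\mathbf X\Delta_Q)=0$. That is,
$$A\mathbf N=(I-A_t\mathbf X)\Delta_Q+A_t\mathbf N .$$
Apply Lemma A.2(c) with $H=1+\log n$. We obtain $B=bI+D_1+D_2$ with
$$\operatorname{rank}D_1\le C\log n/\log d,\qquad \|D_2\|_F^2\le Cd^{3/8}.$$
Since $2\varepsilon\le b/8$, Lemma A.3 gives $\log n\ge c\,\varepsilon^{-2}\log^2d$. $\square$

## B Important Lemmas

**Lemma B.1** (Hanson–Wright inequality for blocks). *Let $\xi$ be a centered random vector made of independent blocks whose Euclidean norms are bounded by an absolute constant. For every matrix $F$ and every $t>0$,*
$$\Pr\big(|\xi^\top F\xi-\mathbb E\,\xi^\top F\xi|\ge t\big)\le2\exp\big(-c\min(t^2/\|F\|_F^2,\ t/\|F\|_{op})\big).$$

Such vectors have the convex concentration property by the convex distance inequality of Talagrand (1995). Adamczak (2015) proves the displayed bound for all centered vectors with that property.

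**Lemma B.2** (Donsker–Varadhan; see Boucheron et al., 2013). *For bounded $h$, $\ \mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$. In particular, $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$ for every event $E$ with $P(E)>0$.*

**Lemma B.3** (Ball, 1989). *Every section of the unit cube by an affine subspace of codimension $r$ has volume at most $2^{r/2}$.*

Ball treats central sections, and these are the largest among parallel sections by Brunn's principle.

**Lemma B.4** (Sudakov and Gaussian Poincaré inequalities; see Boucheron et al., 2013). *Let $g$ be a standard Gaussian vector. If $B$ has $p$ rows at pairwise distance at least $\gamma$, then $\mathbb E\|Bg\|_\infty\ge c\gamma\sqrt{\log p}$. Moreover, $\mathrm{Var}\,\|Bg\|_\infty$ is at most the largest squared row norm of $B$.*

**Lemma B.5** (Consequence of the relative Vapnik–Chervonenkis inequality; see Boucheron et al., 2005). *Consider a class of sets of VC dimension $p\ge1$ and $n\ge2$ i.i.d. samples. With probability at least $0.99$, every set in the class with probability at most $1/n$ contains at most $Cp\log n$ samples.*
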